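# Spurious Effects in Varying-Coefficient Fréchet Regression and the Maximal Projection Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For responses in a closed convex subset of a Hilbert space, the population varying-coefficient Fréchet fit never predicts worse than the fit that ignores its $p$ linear covariates. We determine how much of this guarantee survives in Hadamard spaces. If the covariates do not affect the conditional Fréchet mean, the worst-case ratio of prediction error to Bayes error, over all Hadamard spaces and designs, is exactly $(1+\lambda_p/2)^2$. Here $\lambda_p$ is the maximal projection constant of $p$-dimensional real normed spaces. The worst-case spurious effect is $\lambda_p/2$ noise standard deviations, and this is already sharp for phylogenetic trees and for positive definite matrices with the affine-invariant metric, when their size is unrestricted. If the covariates may have any effect and the noise has radius at most one, the worst-case prediction error is $(1/4+o(1))p$ over Hadamard spaces and $(4+o(1))p$ over general metric spaces. For uniform binary covariates, weights that reproduce linear functions can keep the spurious effect bounded only if their mean square is exponential in $p$.

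## 1 Introduction

Petersen & Müller (2019) extended linear regression to metric-space responses by inserting least squares weights into a Fréchet mean. Wang, Zhang & Xu (n.d.) let these weights vary with a moderator $U$, which may itself lie in a metric space. They prove that their estimator converges at nonparametric rates to a population target $s_\oplus(\boldsymbol x,u)$, and they assess the method by its prediction error.

The response spaces for which they verify their assumptions are convex subsets of Hilbert spaces, such as univariate distributions and positive definite matrices under the Cholesky metric. There, $s_\oplus$ is a least squares fit projected onto a convex set. It ignores $\boldsymbol X$ when $\boldsymbol X$ does not affect the conditional mean, and it never predicts worse than a fit based on $U$ alone. Their rate theorems also cover curved spaces. We ask how far those theorems can be strengthened to statements about the true regression function or about prediction.

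A small example shows the difficulty. Take a tree with four unit legs, and let $X=-1,0,1$ with probabilities $\delta/2,\,1-\delta,\,\delta/2$.

- If $X=0$, the response is the centre.
- If $X=1$, it is the tip of leg 1 or 2, with equal probabilities.
- If $X=-1$, it is the tip of leg 3 or 4, with equal probabilities.

Every conditional Fréchet mean is the centre. At $x=1$, however, the group $X=-1$ receives weight $-(1-\delta)/2$, and the fit moves a distance $(1-\delta)/2$ along leg 1 or 2.

We show that this example is extremal for one covariate as $\delta\to0$, and we find the extremal value for every $p$. The answer is a classical constant of Banach space theory. For two covariates the worst designs come from a regular hexagon, and for three from an icosahedron. A regularity lemma for convex functions then gives the sharp first-order answer for arbitrary regression functions with bounded noise.

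Recent bounds without entropy conditions, by Schötz (2026) and Im & Kurisu (2026), concern nonnegative weights, for which this effect is absent. Nguyen & Uribe (2026) and Zhou & Uribe (2026) study existence and computation for signed weights. Miyazaki & Im (2026) note that smoothing bias on a manifold is not determined by the regression function alone. As we recall, the first preprint version of Schötz (2022) already observed that the global Fréchet fit can miss a geodesic regression function. We know of no earlier sharp bound on such discrepancies. Taking $U$ constant, our results also bound how negative the population Fréchet $R^2$ can be; its sample version underlies the tests of Song et al. (2026).

Section 2 gives the setting and assumptions, and Section 3 states the results. Section 4 contains the proofs for an irrelevant predictor $\boldsymbol X$, and Section 5 those for a general predictor.

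## 2 Setting and assumptions

### 2.1 The regression target

Let $(\boldsymbol X,U,Y)$ take values in $\mathbb R^p\times\mathcal U\times\mathcal Y$, where $(\mathcal Y,d)$ is complete and separable. Write $\mu(u)$ and $\Sigma(u)$ for the conditional mean and covariance of $\boldsymbol X$ given $U=u$. The target of Wang et al. (n.d.) is

$$
s_\oplus(\boldsymbol x,u)\in\arg\min_{y\in\mathcal Y}S_\oplus(y;\boldsymbol x,u),\qquad 
S_\oplus(y;\boldsymbol x,u)=\mathbb E\{w_u(\boldsymbol x,\boldsymbol X)d^2(Y,y)\mid U=u\},
$$

where

$$
w_u(\boldsymbol x,\boldsymbol x')=1+\{\boldsymbol x-\mu(u)\}^{\mathrm T}\Sigma(u)^{-1}\{\boldsymbol x'-\mu(u)\}.
$$

Let $m(u)$ be the Fréchet mean of $Y$ given $U=u$, and define

$$
\sigma^2=\mathbb E\,d^2(Y,m(U)),\qquad \Delta^2=\mathbb E\,d^2(s_\oplus(\boldsymbol X,U),m(U)),\qquad \mathcal R=\mathbb E\,d^2(Y,s_\oplus(\boldsymbol X,U)).
$$

Thus $\Delta$ is the size of the effect that the fit attributes to $\boldsymbol X$, and $\mathcal R$ is the prediction error. By the triangle inequality,

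$$
\mathcal R\le(\sigma+\Delta)^2. \tag{2.1}
$$

### 2.2 Assumptions and their meaning

**(B1)** $\mathcal Y$ is a Hadamard space, that is, a complete CAT(0) space.

**(B2)** The matrix $\Sigma(U)$ exists and is invertible almost surely. The minimizers $m(U)$ and $s_\oplus(\boldsymbol X,U)$ exist and are chosen measurably, and $0<\sigma<\infty$.

**(B3)** Almost surely, $m(U)$ is also the Fréchet mean of $Y$ given $(\boldsymbol X,U)$.

Assumption (B2) only ensures that the quantities above make sense. Assumption (B3) is the metric form of the hypothesis that all slope functions vanish. It allows $\boldsymbol X$ to affect other features of the response distribution. Under (B3), $\sigma^2$ is the Bayes error and $\Delta$ is entirely spurious.

We use three facts about Hadamard spaces (Sturm 2003).

1. The distance to a point is convex, and $v\mapsto d^2(y,\gamma(v))-v^2$ is convex along every unit-speed geodesic $\gamma$.
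2. If $Y$ has a finite second moment and Fréchet mean $b$, then $\mathbb E\{d^2(Y,y)-d^2(Y,b)\}\ge d^2(y,b)$ for all $y$. This is the variance inequality.
3. For such $Y$ and every convex Lipschitz function $G$, Jensen's inequality $G(b)\le\mathbb E\,G(Y)$ holds.

### 2.3 The maximal projection constant

Let $\lambda_p$ be the smallest number such that every $p$-dimensional subspace of every real Banach space is the range of a projection of norm at most $\lambda_p$. The formula of Chalmers & Lewicki (2009), also proved by Foucart & Skrzypek (2017), states that

$$
\lambda_p=\sup\sum_{i,j=1}^N\theta_i\theta_j|\langle v_i,v_j\rangle|. \tag{2.2}
$$

The supremum is over all $N$, all $v_i\in\mathbb R^p$ with $\sum_iv_iv_i^{\mathrm T}=I_p$, and all $\theta_i\ge0$ with $\sum_i\theta_i^2=1$. The Cauchy–Schwarz inequality gives $\lambda_p\le\sqrt p$, and $\lambda_p/\sqrt p\to1$; see König (1985) and Lemma 4 below.

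## 3 Theoretical results

### 3.1 An irrelevant predictor X

**Theorem 1.** *Under (B1)–(B3),*

$$
\Delta\le\frac{\lambda_p}{2}\,\sigma\qquad\text{and}\qquad \mathcal R\le\Big(1+\frac{\lambda_p}{2}\Big)^2\sigma^2 .
$$

*For every $p\ge1$, both constants are best possible. They are approached simultaneously by examples in which:*

- *$\mathcal Y$ is a compact two-dimensional Hadamard space;*
- *$(\boldsymbol X,Y)$ has finite support and is independent of $U$, whose law is arbitrary;*
- *at every support point $\boldsymbol x$, the minimizer is unique and $S_\oplus(y;\boldsymbol x,u)-S_\oplus(s_\oplus;\boldsymbol x,u)\ge C_1d^2(y,s_\oplus)$ for all $y$, with some $C_1>0$.*

The known values of $\lambda_p$ (Deręgowska & Lewandowska 2023) give the following.

| $p$ | 1 | 2 | 3 | 7 | 23 |
|---|---|---|---|---|---|
| $\lambda_p$ | $1$ | $4/3$ | $(1+\sqrt5)/2$ | $5/2$ | $14/3$ |
| $\sup\mathcal R/\sigma^2$ | $9/4$ | $25/9$ | $(15+5\sqrt5)/8$ | $81/16$ | $100/9$ |

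The examples are regular in the sense of Wang et al. (n.d.). The space is a finite union of planar sectors and segments, so their entropy condition (A2) holds. Independence makes the smoothing bias zero, and their growth conditions (A5) and (A6) hold with exponent two at the support points. Their estimator converges to $s_\oplus$ there whenever the effective local sample size diverges, because the kernel-weighted frequencies of the finitely many atoms converge. The error in Theorem 1 therefore persists as $n\to\infty$ for every such bandwidth sequence.

### 3.2 Fixed designs and other weights

The extremal designs in Theorem 1 place the noise at rare, extreme covariate values. The next result gives the exact constant for any fixed finite design and any weights. We take $U$ independent of $(\boldsymbol X,Y)$ and omit it.

Let $\boldsymbol X$ have $N$ support points, and let $c(\boldsymbol x,\boldsymbol x')$ satisfy $\mathbb E\,c(\boldsymbol x,\boldsymbol X)=1$. Let $s_c(\boldsymbol x)$ minimize $S_c(y;\boldsymbol x)=\mathbb E\{c(\boldsymbol x,\boldsymbol X)d^2(Y,y)\}$, and put $\Delta_c^2=\mathbb E\,d^2(s_c(\boldsymbol X),m)$. With $c_-=\max(-c,0)$, define an operator on $L^2(\mathbb P_{\boldsymbol X})$ by

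$$
C_-r(\boldsymbol x)=\mathbb E\{c_-(\boldsymbol x,\boldsymbol X)r(\boldsymbol X)\}.
$$

**Theorem 2.** *The supremum of $\Delta_c/\sigma$ over all Hadamard spaces and all conditional laws satisfying (B3) is the operator norm $\|C_-\|$. More precisely, for each function $r\ge0$ on the support of $\boldsymbol X$, the following hold for every choice of minimizers.*

*(i) On some Billera–Holmes–Vogtmann tree space there is a law satisfying (B3) with $d(Y,m)=r(\boldsymbol X)$ and $d(s_c(\boldsymbol x),m)=C_-r(\boldsymbol x)$.*

*(ii) On the $kN\times kN$ positive definite matrices with the affine-invariant metric there are laws satisfying (B3), supported on diagonal matrices, with $d(Y,m)/k\to r(\boldsymbol X)$ and $d(s_c(\boldsymbol x),m)/k\to C_-r(\boldsymbol x)$ as $k\to\infty$.*

By Lemma 2 below, the constant $\lambda_p/2$ is thus sharp within each of these two families. For $\boldsymbol X$ uniform on $\{-1,1\}^p$ and least squares weights, the constant is

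$$
\mathbb E(1+X_1+\dots+X_p)_-\sim\sqrt{p/(2\pi)},
$$

and it is attained with $d(Y,m)\equiv1$.

One might hope to remove the effect by changing the weights. The next theorem gives the cost in terms of $\mathbb E\,c^2(\boldsymbol X,\boldsymbol X')$, where $\boldsymbol X'$ is an independent copy of $\boldsymbol X$. This quantity governs the variance of the weighted average and equals $p+1$ for least squares.

**Theorem 3.** *Let $\boldsymbol X$ be uniform on $\{-1,1\}^p$ and let $L\ge0$. Every $c$ satisfying*

$$
\mathbb E\,c(\boldsymbol x,\boldsymbol X)=1,\qquad \mathbb E\{c(\boldsymbol x,\boldsymbol X)\boldsymbol X\}=\boldsymbol x,\qquad \mathbb E\,c^2(\boldsymbol X,\boldsymbol X')\le1+pe^L
$$

*has*

$$
\|C_-\|\ge\frac14\sqrt{\frac{p}{2L+7}}-\frac12 .
$$

*For $0<L\le p$, some such $c$ has $\|C_-\|\le\frac12\sqrt{p/L}$.*

### 3.3 A general predictor X

We now drop (B3).

**Theorem 4.** *(i) Under (B1) and (B2), $\Delta\le\lambda_p\sigma$ and $\mathcal R\le(1+\lambda_p)^2\sigma^2$.*

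*(ii) If also $d(Y,m(U))\le\rho$ almost surely and $p\ge2$, then, for a universal constant $C$,*

$$
\Delta\le\sqrt p\,\Big\{\frac\sigma2+\frac{C\rho}{(\log p)^{1/4}}\Big\}.
$$

*(iii) Among laws satisfying (B2) and $d(Y,m(U))\le1$, the supremum of $\mathcal R$ as $p\to\infty$ is $(1/4+o(1))p$ over Hadamard spaces, and $(4+o(1))p$ over complete separable metric spaces. Both lower bounds hold for laws satisfying (B3) with $\sigma=1$.*

Nonpositive curvature thus improves the worst case by an asymptotic factor of exactly 16, but it does not change the linear growth in $p$.

Two questions remain open here. Without (B3) or bounded noise, we only locate $\sup\mathcal R/\sigma^2$ over Hadamard spaces between $(1+\lambda_p/2)^2$ and $(1+\lambda_p)^2$. Also, our examples use spaces that grow with the design, and we do not determine the constant for a single fixed space.

## 4 Proofs for an irrelevant predictor X

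All upper bounds are proved conditionally on $U=u$ and then integrated, so we omit $u$. Norms of functions are $L^2$ norms. Put

$$
\xi(\boldsymbol x)=\Sigma^{-1/2}(\boldsymbol x-\mu),\qquad \xi=\xi(\boldsymbol X),\qquad r_Y=d(Y,m),
$$

so that $w(\boldsymbol x,\boldsymbol X)=1+\langle\xi(\boldsymbol x),\xi\rangle$. The operators with kernels $w$, $w_+$ and $w_-$ are denoted by $W$, $W_+$ and $W_-$. Note that $W$ is the orthogonal projection onto affine functions.

We begin with a first-order condition that does not require the signed objective to be convex.

**Lemma 1.** *Assume (B1) and $\sigma<\infty$. Let $c(\boldsymbol X)$ be square integrable with mean one, let $s$ minimize $\mathbb E\{c(\boldsymbol X)d^2(Y,\cdot)\}$, and suppose $t=d(s,m)>0$. Put $G(y)=d(y,s)-t$. There is a measurable function $g$ such that*

$$
t\le-\mathbb E\{c(\boldsymbol X)g(Y)\},\qquad |g(Y)|\le r_Y,\qquad |g(Y)-G(Y)|\le\frac{r_Y^2}{2t},\qquad \mathbb E\,g(Y)\ge0 .
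$$

*Under (B3), moreover, $t\le\mathbb E\{c_-(\boldsymbol X)r_Y\}$.*

*Proof.* Let $\gamma:[0,t]\to\mathcal Y$ be the unit-speed geodesic from $m$ to $s$. Let $2g(y)$ be the left derivative at $t$ of the convex function $v\mapsto d^2(y,\gamma(v))-v^2$. Convexity bounds this derivative from below, and the triangle inequality bounds it from above:

$$
\frac{d^2(Y,s)-r_Y^2-t^2}{2t}\le g(Y)\le G(Y)\le r_Y. \tag{4.1}
$$

The left side is at least $-r_Y$, because $d(Y,s)\ge|t-r_Y|$. It also equals $G(Y)-\{r_Y^2-G^2(Y)\}/(2t)$. This proves the two pointwise bounds.

By the variance inequality, the left side of (4.1) has nonnegative expectation. Under (B3), its conditional expectation given $\boldsymbol X$ is also nonnegative.

Since $s$ is a minimizer, the objective has nonpositive left derivative along $\gamma$ at $t$. The difference quotients of $d^2(Y,\gamma(\cdot))$ are bounded by $2(t+r_Y)$, so dominated convergence gives $\mathbb E[c(\boldsymbol X)\{t+g(Y)\}]\le0$. This is the first assertion. The last follows from it and from $0\le\mathbb E\{g(Y)\mid\boldsymbol X\}\le\mathbb E(r_Y\mid\boldsymbol X)$. □

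The next lemma connects the weights with the projection constant.

**Lemma 2.** *For every design, the operator with kernel $|\langle\xi(\boldsymbol x),\xi(\boldsymbol x')\rangle|$ has norm at most $\lambda_p$. The supremum of $\|W_-\|$ over all designs is $\lambda_p/2$, and finite designs approach it.*

*Proof.* Both kernels are symmetric and nonnegative, so it suffices to consider their quadratic forms at $f=f(\boldsymbol X)\ge0$ with $\|f\|=1$. Primes denote independent copies.

Suppose $(\xi,f)$ takes finitely many values $(\xi_i,f_i)$ with probabilities $\pi_i$. Applying (2.2) to $v_i=\sqrt{\pi_i}\,\xi_i$ and $\theta_i=\sqrt{\pi_i}f_i$ gives $\mathbb E\{ff'|\langle\xi,\xi'\rangle|\}\le\lambda_p$. In general, approximate $(\xi,f)$ in $L^2$ by simple functions and renormalize them. Then $f\xi$ is approximated in $L^1$, so the bound passes to the limit.

Since $2w_-\le|\langle\xi,\xi'\rangle|-\langle\xi,\xi'\rangle$, we obtain

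$$
2\langle f,W_-f\rangle\le\lambda_p-|\mathbb E(f\xi)|^2\le\lambda_p .
$$

Conversely, choose $v_i\ne0$ and $\theta_i>0$ for which the sum in (2.2) exceeds $\lambda_p-\epsilon$. Let $\boldsymbol X=0$ with probability $1-\delta$, and let $\boldsymbol X=\pm v_i/(\theta_i\sqrt\delta)$ with probability $\delta\theta_i^2/2$ for each sign. Then $\mu=0$ and $\Sigma=I_p$. For $f=\mathbb 1\{\boldsymbol X\ne0\}$,

$$
\frac{\langle f,W_-f\rangle}{\|f\|^2}=\frac\delta2\sum_{i,j}\theta_i^2\theta_j^2\Big(\frac{|\langle v_i,v_j\rangle|}{\delta\theta_i\theta_j}-1\Big)_+\ge\frac{\lambda_p-\epsilon-\delta}{2}.
$$

Let $\epsilon$ and $\delta$ tend to zero. □

*Proof of Theorem 1.* Put $\bar r=\mathbb E(r_Y\mid\boldsymbol X)$. Lemmas 1 and 2 give $\Delta\le\|W_-\bar r\|\le\lambda_p\sigma/2$, and (2.1) gives the bound on $\mathcal R$.

For sharpness, the fit must move as far as Lemma 1 permits, and it must move directly away from the response at the same covariate value. We arrange this in four steps.

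*Step 1: a design with small atoms.* Fix $\epsilon>0$. By Lemma 2 and continuity, there are a finite design and a strictly positive function $r$ with

$$
\langle r,W_-r\rangle>(\lambda_p/2-\epsilon)\|r\|^2. \tag{4.2}
$$

Choose $B>1$ strictly larger than $|w|$, $|\boldsymbol x|$, $r$ and $1/r$ on the support, and let $0<\eta<1/(2B^3)$.

Split each atom into many distinct nearby atoms carrying the same value of $r$. The kernel $w$ depends continuously on the locations. We can therefore preserve (4.2) and the bounds by $B$ while making every probability at most $\eta/(2B^3)$. Call the new support points $\boldsymbol x_1,\dots,\boldsymbol x_N$.

*Step 2: one function for each support point.* Put $\theta=\eta/(6B^3)$ and define

$$
\begin{aligned}
\kappa_j^0(\boldsymbol x)&=r(\boldsymbol x)\big[\eta+(1-2\eta)\mathbb 1\{w(\boldsymbol x_j,\boldsymbol x)<0\}\big],\\
\kappa_j(\boldsymbol x)&=\kappa_j^0(\boldsymbol x)-\theta\{2\langle\boldsymbol x_j,\boldsymbol x\rangle-|\boldsymbol x_j|^2\}+(1-2\eta)r(\boldsymbol x_j)\,\big\{(I-W)\mathbb 1_{\{\boldsymbol x_j\}}\big\}(\boldsymbol x).
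\end{aligned}
$$

The term containing $\theta$ and the term containing $W\mathbb 1_{\{\boldsymbol x_j\}}$ are each at most $\eta/(2B)\le\eta r/2$ in absolute value. Since $w(\boldsymbol x_j,\boldsymbol x_j)>0$, it follows that

$$
0\le\kappa_j\le r,\qquad \kappa_j(\boldsymbol x_j)\ge(1-2\eta)r(\boldsymbol x_j). \tag{4.3}
$$

Let $\tau_j=-W\kappa_j$. Because $W$ fixes affine functions and $W(I-W)=0$,

$$
\tau_j(\boldsymbol x)=-W\kappa_j^0(\boldsymbol x)+\theta(|\boldsymbol x|^2-|\boldsymbol x-\boldsymbol x_j|^2).
$$

Among all functions $\kappa$ between $\eta r$ and $(1-\eta)r$, the choice $\kappa_j^0$ maximizes $-W\kappa(\boldsymbol x_j)$. Hence

$$
\tau_j(\boldsymbol x_j)>\tau_l(\boldsymbol x_j)\quad(l\ne j),\qquad \tau_j(\boldsymbol x_j)\ge W_-r(\boldsymbol x_j)-\eta B^2. \tag{4.4}
$$

*Step 3: the space and the responses.* Fix an integer $K\ge4B^3$, and form a bipartite graph $\Gamma$. One side has the vertices $1,\dots,N$. The other has a vertex $(A,a)$ for every $A\subseteq\{1,\dots,N\}$ and $1\le a\le K$. Join $j$ to $(A,a)$ by an edge of length $\pi/2$ exactly when $j\notin A$.

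Let $\angle$ be the path distance on $\Gamma$, truncated at $\pi$. The Euclidean cone over $\Gamma$ has the metric

$$
d^2(t\zeta,t'\zeta')=t^2+t'^2-2tt'\cos\angle(\zeta,\zeta').
$$

Every cycle of $\Gamma$ has length at least $2\pi$, so the cone is a Hadamard space (Bridson & Haefliger 1999, Theorem II.3.14). Let $\mathcal Y$ be the closed ball of radius $2B^2$ about its apex $o$.

Given $\boldsymbol X$, form a random set $A$ by including each $j$ independently with probability $\kappa_j(\boldsymbol X)/r(\boldsymbol X)$. Choose $a$ uniformly and independently, and put $Z=(A,a)$ and $Y=r(\boldsymbol X)Z$. For $\zeta\in\Gamma$, define

$$
\kappa_\zeta(\boldsymbol x)=-r(\boldsymbol x)\,\mathbb E\{\cos\angle(\zeta,Z)\mid\boldsymbol X=\boldsymbol x\},\qquad\tau_\zeta=-W\kappa_\zeta .
$$

For $\zeta=j$, this agrees with Step 2. For a vertex $z$ on the other side, $\kappa_z=r\{1-2\mathbb P(Z=z\mid\boldsymbol X)\}\ge0$.

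Now let $\zeta$ lie on the edge from $j$ to $z$, at distance $\alpha$ from $j$. Then $\cos\angle(\zeta,Z)$ equals $\sin\alpha$ if $Z=z$, equals $-\sin\alpha$ if $Z$ is another neighbour of $j$, and equals $-1$ otherwise. Consequently,

$$
\kappa_\zeta=(1-\sin\alpha)\kappa_j+(\sin\alpha)\kappa_z. \tag{4.5}
$$

Thus $\kappa_\zeta\ge0$ for every $\zeta$. Since

$$
\mathbb E\{d^2(Y,t\zeta)\mid\boldsymbol X\}=r^2+t^2+2t\kappa_\zeta, \tag{4.6}
$$

assumption (B3) holds with $m=o$ and $\sigma=\|r\|$.

*Step 4: the fit.* By (4.6),

$$
S_\oplus(t\zeta;\boldsymbol x_j)-S_\oplus(o;\boldsymbol x_j)=t^2-2t\tau_\zeta(\boldsymbol x_j).
$$

We have $W_+r\ge1/B$, because $W_+1\ge1$. For a vertex $z=(A,a)$, this gives

$$
\tau_z(\boldsymbol x_j)\le W_-r(\boldsymbol x_j)-\frac1B+\frac{2B^2}{K}\le W_-r(\boldsymbol x_j)-\frac1{2B}<\tau_j(\boldsymbol x_j).
$$

Together with (4.4) and (4.5), it follows that $\tau_j(\boldsymbol x_j)-\tau_\zeta(\boldsymbol x_j)\ge c_0\angle(j,\zeta)$ for all $\zeta$, with some $c_0>0$. The unique minimizer is therefore the point at distance $t_j=\{\tau_j(\boldsymbol x_j)\}_+$ from $o$ in direction $j$.

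If $t_j=0$, the excess objective at $t\zeta$ is at least $t^2$. If $t_j>0$, it is at least $(t-t_j)^2+2c_0t\angle(j,\zeta)$, while the squared distance to the minimizer is at most $(t-t_j)^2+2t_jt\angle(j,\zeta)$. Quadratic growth follows in both cases.

Define $T(\boldsymbol x_j)=t_j$. By (4.2) and (4.4),

$$
\langle r,T\rangle\ge(\lambda_p/2-\epsilon-\eta B^3)\sigma^2.
$$

Moreover $\Delta=\|T\|$, and (4.3) and (4.6) give $\mathcal R\ge(1-2\eta)\|r+T\|^2$. Finally, $\|T\|\ge\langle r,T\rangle/\sigma$ and $\|r+T\|\ge\sigma+\langle r,T\rangle/\sigma$. Letting $\eta\to0$ and then $\epsilon\to0$ completes the proof. □

*Proof of Theorem 2.* Lemma 1 gives $\Delta_c\le\|C_-\|\sigma$. The norm of $C_-$ is attained at a nonnegative function, so it remains to prove (i) and (ii).

Under (B3), if $d(y,m)=t$, the variance and triangle inequalities give

$$
t^2\le\mathbb E\{d^2(Y,y)-r_Y^2\mid\boldsymbol X\}\le t^2+2t\bar r .
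$$

Therefore

$$
S_c(y;\boldsymbol x)-S_c(m;\boldsymbol x)\ge t^2-2t\,C_-\bar r(\boldsymbol x). \tag{4.7}
$$

Write $r_i=r(\boldsymbol x_i)$, $c_{ji}=c(\boldsymbol x_j,\boldsymbol x_i)$ and $\tau_j=C_-r(\boldsymbol x_j)$. Closed balls are compact in the spaces below, so (4.7) ensures that minimizers exist.

(i) In tree space, consider two trees that each have one interior edge, with different splits and lengths $a$ and $b$. Their distance is $(a^2+b^2)^{1/2}$ if the splits are compatible and $a+b$ otherwise (Billera et al. 2001).

Any finite pattern of incompatibilities can be realized. Represent each split by a set containing two private leaves. For each pair that is to be incompatible, add one new leaf to both sets, and keep two further leaves outside all the sets. The designated pairs then cross, and all other pairs are disjoint.

Choose splits $A_i^+,A_i^-,B_j$ such that $A_i^+$ and $A_i^-$ are incompatible, and $B_j$ is incompatible with $A_i^\pm$ exactly when $c_{ji}<0$. Given $\boldsymbol X=\boldsymbol x_i$, let $Y$ have the single split $A_i^+$ or $A_i^-$, with equal probabilities and length $r_i$. Then (B3) holds, with $m$ the star tree.

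The tree with the single split $B_j$ of length $\tau_j$ makes the left side of (4.7) equal to $-\tau_j^2$ at $\boldsymbol x_j$. Every minimizer thus has $t^2-2t\tau_j\le-\tau_j^2$, which forces $t=\tau_j$.

(ii) The affine-invariant metric is $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. It defines a Hadamard space and satisfies $d(A,B)\ge\|\log A-\log B\|_F$, with equality for commuting matrices (Bhatia 2007, Chapter 6).

Divide the $kN$ coordinates into $N$ blocks of size $k$, and let $P_i$ be the projection onto block $i$. Given $\boldsymbol X=\boldsymbol x_i$, choose a coordinate $a$ uniformly from that block and set

$$
Y=\exp\{r_i(P_i-ke_ae_a^{\mathrm T})\}.
$$

Then $\mathbb E(\log Y\mid\boldsymbol X)=0$, so the preceding inequality gives (B3) with $m=I$. Also $r_Y^2=k(k-1)r_i^2$.

Fix $j$. If $\tau_j=0$, then (4.7) gives $s_c(\boldsymbol x_j)=I$. Otherwise, let $b$ be the unit vector with equal positive entries on the blocks with $c_{ji}<0$ and zeros elsewhere. Put $y=\exp(k\tau_jbb^{\mathrm T})$.

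If $c_{ji}\ge0$, the two logarithms have disjoint supports, so $d^2(Y,y)=r_Y^2+k^2\tau_j^2$. If $c_{ji}<0$, the largest eigenvalue of $Y^{-1/2}yY^{-1/2}$ is at least $y_{aa}/Y_{aa}$, so

$$
d(Y,y)\ge k\tau_j+(k-1)r_i-\log(kN).
$$

It follows that $k^{-2}\{S_c(y;\boldsymbol x_j)-S_c(I;\boldsymbol x_j)\}\le-\tau_j^2+o(1)$. Since $\bar r\le kr$, inequality (4.7) shows that every minimizer satisfies $(t/k-\tau_j)^2=o(1)$. □

*Proof of Theorem 3.* Let $Z=\langle\boldsymbol X,\boldsymbol X'\rangle/\sqrt p$ and $a^2=2L+7$. Hoeffding's inequality gives

$$
\mathbb E(|Z|-a)_+^2\le\int_0^\infty4ve^{-(a+v)^2/2}\,dv\le4e^{-a^2/2}.
$$

The reproducing property and the Cauchy–Schwarz inequality yield

$$
\sqrt p=\mathbb E(cZ)\le a\,\mathbb E|c|+2(2pe^L)^{1/2}e^{-a^2/4}\le a\,\mathbb E|c|+\sqrt p/2 .
$$

The lower bound follows, because $\|C_-\|\ge\mathbb E\,c_-=(\mathbb E|c|-1)/2$.

For the upper bound we use the odd part of a Riesz product, a standard device for approximating the Rademacher projection. Put $\theta=\sqrt{L/p}$ and

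$$
c(\boldsymbol x,\boldsymbol x')=1+\frac1{2\theta}\Big\{\prod_{l=1}^p(1+\theta x_lx_l')-\prod_{l=1}^p(1-\theta x_lx_l')\Big\}.
$$

Expanding the products verifies the two linear constraints and gives

$$
\mathbb E\,c^2=1+\sum_{k\text{ odd}}\binom pk\theta^{2k-2}\le1+p(1+\theta^2)^{p-1}\le1+pe^L.
$$

Both products are symmetric Markov kernels, and $c_-$ is at most $1/(2\theta)$ times the second. Hence $\|C_-\|\le1/(2\theta)$. □

## 5 Proofs for a general predictor X

The factor $1/2$ in Theorem 1 arises because (B3) confines the conditional mean of $g$ to $[0,\bar r]$ instead of $[-\bar r,\bar r]$. The following lemma gives an approximate one-sided bound for an arbitrary law. Its proof is an energy argument of the kind used by Frieze & Kannan (1999).

**Lemma 3.** *Let $Y$ take values in a Hadamard space and have Fréchet variance $\sigma^2<\infty$. For every integer $k\ge1$ there is a Borel partition into at most $2^{k-1}$ cells with the following property. If $b(Y)$ is the conditional Fréchet mean of the cell containing $Y$, then*

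$$
\mathbb E\,d^2(Y,b(Y))\le\sigma^2\qquad\text{and}\qquad \mathbb E\{G(b(Y))-G(Y)\}_+\le\sigma/\sqrt k
$$

*simultaneously for all convex 1-Lipschitz functions $G$.*

*Proof.* Start with a single cell, and ignore null cells throughout. Suppose some $G$ violates the second bound. Split each cell $A$, whose mean is $b_A$, into $A'=\{y\in A:G(y)<G(b_A)\}$ and $A\setminus A'$. Put

$$
a_A=\mathbb E\{G(b_A)-G(Y)\mid Y\in A'\}.
$$

Jensen's inequality gives $G(b_{A'})\le G(b_A)-a_A$, and hence $d(b_{A'},b_A)\ge a_A$. By the variance inequality, the refinement reduces $\mathbb E\,d^2(Y,b(Y))$ by at least

$$
\sum_A\mathbb P(Y\in A')a_A^2\ge\Big\{\sum_A\mathbb P(Y\in A')a_A\Big\}^2>\frac{\sigma^2}{k}.
$$

This expectation starts at $\sigma^2$, so at most $k-1$ refinements can occur. □

We also need designs that are asymptotically extremal for a constant noise level. The construction adapts the mutually unbiased bases of Wocjan & Beth (2005).

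**Lemma 4.** *For all large $p$ there is a symmetric design, uniform on a finite set and with covariance $I_p$, such that $\mathbb E|\langle\boldsymbol x,\boldsymbol X\rangle|\ge a_p$ at every support point $\boldsymbol x$, where $a_p/\sqrt p\to1$.*

*Proof.* Let $q$ be the largest prime not exceeding $\sqrt p$, so that $q/\sqrt p\to1$. Let $\chi$ be the quadratic character of $\mathbb F_q$, and put $M_{ia}=\chi(i-a)+q^{-1/2}$. The identities $\sum_a\chi(a)=0$ and $\sum_a\chi(i-a)\chi(j-a)=q\mathbb 1\{i=j\}-1$ give $MM^{\mathrm T}=qI_q$. In every row and every column of $M$, the mean absolute entry is at least $1-1/q$.

Enumerate the points of each affine line $\ell$ in $\mathbb F_q^2$ by $a\in\mathbb F_q$. Let $v_{\ell,i}\in\mathbb R^{q^2}$ have the entry $\sqrt q\,M_{ia}$ at the $a$th point of $\ell$ and zeros off $\ell$. Each parallel class of lines gives an orthogonal basis of vectors of length $q$. A uniformly chosen $\pm v_{\ell,i}$ therefore has identity covariance.

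Fix $v_{\ell,i}$. A random line is not parallel to $\ell$ with probability $q/(q+1)$, and it then meets $\ell$ in a uniformly distributed point. The mean absolute inner product is thus at least

$$
\frac q{q+1}\,q\,(1-1/q)^2\ge q-3=:a_p.
$$

Append $p-q^2$ independent random signs. By Jensen's inequality, the bound is preserved. □

*Proof of Theorem 4.* (i) Put $t(\boldsymbol x)=d(s_\oplus(\boldsymbol x),m)$. When $t(\boldsymbol x)>0$, apply Lemma 1 with $c=w(\boldsymbol x,\cdot)$. Since $\mathbb E\,g(Y)\ge0$,

$$
t(\boldsymbol x)\le\big|\mathbb E\{\langle\xi(\boldsymbol x),\xi\rangle g(Y)\}\big|. \tag{5.1}
$$

Now use $|g(Y)|\le r_Y$, Lemma 2 and (2.1).

(ii) Take the partition of Lemma 3, and put $D=d(Y,b(Y))$. By Jensen's inequality, every cell mean is within $\rho$ of $m$, so $D\le2\rho$. Let $V\subset L^2$ be the span of $D$ and the cell indicators, and let $\Pi$ be the orthogonal projection onto $V$. The space $V$ has dimension at most $2^k$ and does not depend on $\boldsymbol x$.

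Fix $\boldsymbol x$ with $t(\boldsymbol x)\ge\rho k^{1/4}$, and take $g$ and $G$ from Lemma 1. The function $G$ is convex and 1-Lipschitz. Put $e=\{G(b(Y))-G(Y)\}_+$. Then $e\le2\rho$ and $\mathbb Ee\le\rho/\sqrt k$, so $\|e\|\le\sqrt2\rho k^{-1/4}$.

Since $-e\le G(Y)-G(b(Y))\le D$, we have

$$
\big|G(Y)-G(b(Y))-D/2\big|\le D/2+e .
$$

The function $G(b(Y))+D/2$ lies in $V$. Also $\|D\|\le\sigma$, and $|g-G|\le\rho k^{-1/4}/2$ by Lemma 1. Hence

$$
\|g-\Pi g\|\le\sigma/2+2\rho k^{-1/4},\qquad\|\Pi g\|\le\rho. \tag{5.2}
$$

Let $(\psi_l)$ be an orthonormal basis of $V$, and define

$$
Q^2(\boldsymbol x)=\sum_l\langle\xi(\boldsymbol x),\mathbb E(\xi\psi_l)\rangle^2 .
$$

The coordinates of $\xi$ are orthonormal, so Bessel's inequality gives $\mathbb EQ^2(\boldsymbol X)=\sum_l|\mathbb E(\xi\psi_l)|^2\le2^k$.

Split $g$ into $g-\Pi g$ and $\Pi g$ in (5.1), and apply the Cauchy–Schwarz inequality with (5.2). Allowing also for $t(\boldsymbol x)<\rho k^{1/4}$, we obtain for every $\boldsymbol x$

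$$
t(\boldsymbol x)\le|\xi(\boldsymbol x)|\,(\sigma/2+2\rho k^{-1/4})+\rho\,Q(\boldsymbol x)+\rho k^{1/4}.
$$

Since $\mathbb E|\xi|^2=p$, it follows that

$$
\Delta\le\sqrt p\,(\sigma/2+2\rho k^{-1/4})+\rho2^{k/2}+\rho k^{1/4}.
$$

Choose $k=\lceil\frac12\log_2p\rceil$. Minkowski's inequality carries the resulting bound through the integration over $U$.

(iii) Take the design of Lemma 4. By symmetry, $\mathbb E|w(\boldsymbol x,\boldsymbol X)|\ge a_p$ at every support point, and hence $W_-1\ge(a_p-1)/2$. Theorem 2(i) with $r\equiv1$ and the variance inequality give a tree-valued example with $\mathcal R\ge1+(a_p-1)^2/4$. Part (ii) and (2.1) give the matching upper bound for Hadamard spaces.

In any metric space, $r_Y\le1$ and $d(y,m)=t$ imply $|d^2(Y,y)-r_Y^2-t^2|\le2t$. At the minimizer, therefore, $t^2-2t\,\mathbb E|w(\boldsymbol x,\boldsymbol X)|\le0$. Since $\mathbb E\,w^2(\boldsymbol X,\boldsymbol X')=p+1$, this yields $\Delta\le2\sqrt{p+1}$ and $\mathcal R\le(4+o(1))p$.

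For the reverse inequality, use the same design, with support $\boldsymbol x_1,\dots,\boldsymbol x_N$. Let $p$ be large enough that $T=2a_p-1>2$. Define a metric on the points $o$, $y_i^\pm$ and $z_j$ by

$$
d(o,y_i^\pm)=1,\qquad d(o,z_j)=T,\qquad d(y_i^\pm,z_j)=\begin{cases}T-1,&w(\boldsymbol x_j,\boldsymbol x_i)\ge0,\\T+1,&w(\boldsymbol x_j,\boldsymbol x_i)<0,\end{cases}
$$

with distance 2 between distinct $y$ points and between distinct $z$ points. All triangle inequalities hold because $T>2$.

Given $\boldsymbol X=\boldsymbol x_i$, let $Y$ be uniform on $\{y_i^+,y_i^-\}$. The conditional Fréchet function equals 1 at $o$ and exceeds 1 elsewhere, so (B3) holds with $\sigma=1$. Furthermore, $S_\oplus(o;\boldsymbol x_j)=1$ and

$$
\begin{aligned}
S_\oplus(z_j;\boldsymbol x_j)&=1+T^2-2T\,\mathbb E|w(\boldsymbol x_j,\boldsymbol X)|<1,\\
S_\oplus(y_i^\pm;\boldsymbol x_j)&=4-2w(\boldsymbol x_j,\boldsymbol x_i)/N\ge2 .
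\end{aligned}
$$

The last inequality holds because $w(\boldsymbol x_j,\boldsymbol x_i)/N$ is an entry of an orthogonal projection matrix. Every minimizer is thus one of the $z$ points, and $\mathcal R\ge(T-1)^2=(4+o(1))p$. □

## Bibliography

Bhatia, R. (2007), *Positive Definite Matrices*, Princeton University Press.

Billera, L. J., Holmes, S. P. & Vogtmann, K. (2001), 'Geometry of the space of phylogenetic trees', *Advances in Applied Mathematics* **27**, 733–767.

Bridson, M. R. & Haefliger, A. (1999), *Metric Spaces of Non-Positive Curvature*, Springer.

Chalmers, B. L. & Lewicki, G. (2009), 'Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant', *Journal of Functional Analysis* **257**, 553–592.

Deręgowska, B. & Lewandowska, B. (2023), 'A simple proof of the Grünbaum conjecture', *Journal of Functional Analysis* **285**, 109950.

Foucart, S. & Skrzypek, L. (2017), 'On maximal relative projection constants', *Journal of Mathematical Analysis and Applications* **447**, 309–328.

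Frieze, A. & Kannan, R. (1999), 'Quick approximation to matrices and applications', *Combinatorica* **19**, 175–220.

Im, C. J. & Kurisu, D. (2026), 'Robust local Fréchet regression: nonasymptotic theory and minimax optimality', arXiv:2610.23757.

König, H. (1985), 'Spaces with large projection constants', *Israel Journal of Mathematics* **50**, 181–188.

Miyazaki, R. & Im, C. J. (2026), 'Inference for conditional Fréchet means via Riemannian robust bias correction', arXiv:2611.01857.

Nguyen, D. T. & Uribe, C. A. (2026), 'Fréchet regression on the Bures–Wasserstein manifold', arXiv:2604.03566.

Petersen, A. & Müller, H.-G. (2019), 'Fréchet regression for random objects with Euclidean predictors', *Annals of Statistics* **47**, 691–719.

Schötz, C. (2022), 'Nonparametric regression in nonstandard spaces', *Electronic Journal of Statistics* **16**, 4679–4741. arXiv:2012.13332.

Schötz, C. (2026), 'Weighted power Fréchet means in metric spaces with curvature bounded above', arXiv:2610.00501.

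Song, W., Dubey, P., Müller, H.-G. & Petersen, A. (2026), 'Inference for Fréchet regression', arXiv:2605.19519.

Sturm, K.-T. (2003), 'Probability measures on metric spaces of nonpositive curvature', *Contemporary Mathematics* **338**, 357–390.

Wang, Y., Zhang, J. & Xu, W. (n.d.), 'Varying-coefficient Fréchet regression', Supplementary Material.

Wocjan, P. & Beth, T. (2005), 'New construction of mutually unbiased bases in square dimensions', *Quantum Information and Computation* **5**, 93–101.

Zhou, Y. & Uribe, C. A. (2026), 'Proximal DCA for Fréchet regression on Riemannian manifolds with bounded curvature', arXiv:2605.23097.
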